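# Minimax Rates and Spatial Adaptivity of $l^1$-Regularized Kernel Classifiers with Smooth Losses

Claude

*Autonomous unpublished manuscript*

We study the $l^1$-regularized kernel classifier centered at $m$ sample points in dimension $n$, for a periodic Sobolev kernel of even order and a smooth loss such as the least square or 2-norm SVM loss. The input density is assumed bounded above and below, and both conditional label probabilities are bounded away from zero. We prove a local oracle inequality: the error near a point is governed by the approximation error near that point. Under Tsybakov's noise condition with exponent $\alpha$, and for a range of Besov classes $B^s_{p,\infty}$ that includes some $p<1$, it gives the excess misclassification error $O((\log m/m)^{\gamma})$ with $\gamma=(1+\alpha)s/(2s+n+n\alpha/p)$. For the two losses above, this exponent is minimax optimal when $\alpha\le1$ and $\alpha(s-n/p)<n$. If moreover $p<1$, least square regularization in a reproducing kernel Hilbert space is slower in the worst case by a power of $m$. This holds for every Mercer kernel, even when the kernel and the regularization parameter are selected from $m^{o(1)}$ candidates after seeing the data.

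## 1. Introduction

Let $X=\mathbb R^n/\mathbb Z^n$, and let $\rho$ be a distribution on $X\times\{-1,1\}$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. A real function $f$ labels $x$ by $\operatorname{sgn}f(x)$, where $\operatorname{sgn}0=1$. Its probability of error exceeds that of the Bayes rule $f_c=\operatorname{sgn}f_\rho$ by

$$\operatorname{Exc}(f)=\int_{\{\operatorname{sgn}f\ne f_c\}}|f_\rho|\,d\rho_X.\tag{1}$$

**Definition 1.** A convex function $V:\mathbb R\to[0,\infty)$ with smallest zero $1$ is a *smooth classifying loss* if it has a Lipschitz derivative and is strongly convex on $(-\infty,1]$.

Examples are $V_{\rm ls}(t)=(1-t)^2$ and $V_2(t)=(1-t)_+^2$. The hinge loss is excluded.

The function $\Phi_x(t)=\mathbb E(V(yt)\mid x)$ is strongly convex on $[-1,1]$, and $\Phi_x'$ has a unique zero $f^V_\rho(x)$ there. Since $\Phi_x'(0)=V'(0)f_\rho(x)$, the functions $f^V_\rho$ and $f_\rho$ have the same sign, and $|f_\rho|\le C|f_\rho^V|$. For $V_{\rm ls}$ and $V_2$ they coincide.

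Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, put $\mathscr E_{\mathbf z}(f)=m^{-1}\sum_iV(y_if(x_i))$. The classical scheme in a reproducing kernel Hilbert space (RKHS) $\mathscr H$ is

$$\widetilde f_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H}\{\mathscr E_{\mathbf z}(f)+\lambda\|f\|_{\mathscr H}^2\}.\tag{2}$$

**Definition 2.** Fix an even integer $r>n$ and let $L=(I-\Delta)^{r/2}$. The periodic Sobolev (Matérn) kernel is $K(x-x')$, where

$$K(x)=\sum_{j\in\mathbb Z^n}(1+4\pi^2|j|^2)^{-r/2}e^{2\pi ij\cdot x},\qquad LK=\delta_0.\tag{3}$$

The $l^1$-regularized scheme returns any function

$$f_{\mathbf z,\lambda}=\sum_ia_iK(\cdot-x_i)\quad\text{that minimizes}\quad\mathscr E_{\mathbf z}(f)+\lambda\sum_i|a_i|.\tag{4}$$

**Definition 3.** We call $\rho$ *$B$-regular* if $\rho_X$ has a density with values in $[1/B,B]$ and $|f_\rho|\le1-1/B$. For $0<p\le\infty$, $s>n/p$, and $\alpha\ge0$, the class $\mathcal P=\mathcal P(s,p,\alpha,B)$ consists of the $B$-regular distributions with

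$$\|f^V_\rho\|_{B^s_{p,\infty}}\le B,\qquad\rho_X(|f_\rho|\le\tau)\le B\tau^\alpha\quad\forall\tau>0.\tag{5}$$

The second condition is Tsybakov's [1]. The case $p=\infty$ is Hölder–Zygmund smoothness. Smaller $p$ lets the target be rough in some places and smooth in others.

Scheme (4) has been analyzed by comparison with (2) [2], and by an error decomposition containing a hypothesis error [3, 4]. Tong, Chen, and Yang [5] treated general convex losses and smooth kernels. For smooth losses their misclassification exponent is below $1/2$. These analyses do not decide whether (4) is an optimal classifier, or whether it can achieve anything that (2) cannot achieve with a better kernel. For regression with Gaussian kernels, Lin et al. [6] obtained essentially the same rate for all $l^q$ coefficient penalties.

The obstacle is that these works bound a global risk, while (1) depends on where the errors occur. Audibert and Tsybakov [7] reached the optimal rate for $p=\infty$ through pointwise bounds for local polynomial estimators. We know of no such bounds for (4). For the related total variation splines the classical bounds are global [8], and the pointwise bounds that we know concern first-order penalties [9]. Optimality of RKHS classifiers on Sobolev classes without a noise condition is proved in [10].

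We prove three results.

(i) Scheme (4) satisfies a local oracle inequality, in mean square and pointwise, for every $B$-regular distribution (Theorem 12).

(ii) Suppose that

$$n/p<s<r,\qquad\text{and, if }p<1,\quad sp>n/2+r(1-p).\tag{6}$$

Then (4), with an explicit $\lambda$, learns $\mathcal P$ at the rate $(\log m/m)^\gamma$ (Theorem 13), where

$$\gamma=\frac{(1+\alpha)s}{2s+n+n\alpha/p}.\tag{7}$$

For $V_{\rm ls}$ and $V_2$, no algorithm has a larger exponent when $\alpha\le1$ and $\alpha(s-n/p)\le n$ (Theorem 16).

(iii) Let $p<1$, $\alpha\le1$, and $\alpha(s-n/p)<n$. With the loss $V_{\rm ls}$, the worst-case exponent of (2) is at most

$$\gamma_{\rm lin}=\frac{(1+\alpha)s'}{2s'+n+n\alpha}<\gamma,\qquad s'=s-\frac np+n,\tag{8}$$

for every kernel and every $\lambda$. Selection among $m^{o(1)}$ candidates does not change this (Theorem 17).

For small $s$ and arbitrary marginals, the adaptive trees of [11] attain the exponent $(1+\alpha)s/((2+\alpha)s+n)$, which is smaller than $\gamma$ when $\alpha>0$. The exponent $\gamma$ itself also appears if the $L^q$ rates of wavelet thresholding [12], with $q=p(2s+n)/n$, are inserted in the comparison inequality of [7]. The point of (ii) is that the unmodified scheme (4) attains it. Result (iii) is a classification counterpart of the suboptimality of linear regression estimators [13]. It needs a separate proof because a poor regression estimate can have the right sign.

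## 2. Preliminaries

Fix a confidence exponent $\theta\ge1$. Constants in $\lesssim$ and $\asymp$ may depend on $n,r,V,B,\theta$, and on $s,p,\alpha$ where these occur. We write $|x|$ for the distance from $x$ to $0$ in $X$, and put

$$\varphi_t(x)=t^{-n}e^{-|x|/t},\qquad\omega_t(x)=(t/|x|)^{n-1/2}\varphi_t(x).$$

**Lemma 4.** *For $0<t\le1$ there are functions $E_t,W_t$ such that, for every finite signed measure $\mu$ and $u=K*\mu$,*

$$u=E_t*\mu+W_t*u.\tag{9}$$

*For all multi-indices $|\beta|<r$ they satisfy*

$$|E_t|\lesssim t^r\varphi_t,\qquad|\partial^\beta E_t|\lesssim t^{r-|\beta|}\omega_t,\qquad|\partial^\beta W_t|\lesssim t^{-|\beta|}\varphi_t.\tag{10}$$

*Proof.* Let $k=r/2$, let $G_\tau$ be the periodic heat kernel, and set

$$E_t=\frac1{(k-1)!}\int_0^{t^2}e^{-\tau}\tau^{k-1}G_\tau\,d\tau,\qquad W_t=e^{-t^2}\sum_{j<k}\frac{t^{2j}}{j!}(I-\Delta)^jG_{t^2}.$$

Comparing Fourier coefficients gives $K=E_t+K*W_t$, which is (9).

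For $\tau\le1$ we have $|\partial^\beta G_\tau(x)|\lesssim\tau^{-(n+|\beta|)/2}e^{-|x|^2/(8\tau)}$. This gives the first and third bounds, and also

$$|\partial^\beta E_t(x)|\lesssim t^{r-|\beta|-1/2}\int_0^{t^2}\tau^{(1/2-n)/2-1}e^{-|x|^2/(8\tau)}d\tau\lesssim t^{r-|\beta|}\omega_t(x).\qquad\square$$

We use two scales. Let $h$ be a dyadic number with $h^n\asymp\log m/m$, and call the dyadic cubes $q$ of side $h$ *cells*. The sample is *balanced* if the inputs are distinct and every cell contains $\asymp mh^n$ inputs with each label. By Chernoff's bound, the constant in $h$ can be fixed so that this holds with confidence $1-m^{-\theta}/2$ for every $B$-regular $\rho$. Until the end of Section 5, the sample is balanced.

Dyadic cubes $Q$ of a larger side $b$ are called *blocks*. We assume

$$C_1h\le b\le1,\qquad\varepsilon:=\lambda b^{-r}\ge C_1\varepsilon_0,\qquad\varepsilon_0:=\Big(\frac{\log m}{mb^n}\Big)^{1/2}\asymp\Big(\frac hb\Big)^{n/2}.\tag{11}$$

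A large constant $\Lambda\ge2$ will be fixed in Lemma 11, and $C_1$ is chosen after it. Until then, implicit constants depend on neither. Put $H=\Lambda h$ and $\Theta=\lambda h^nH^{-2r}$. For large $C_1$,

$$H\le b,\qquad\lambda\ge2\Lambda^{2r}h^r\ge H^r.\tag{12}$$

For a block $Q$ with center $x_Q$, let $\chi=\chi_Q$ be the function $e^{-|x-x_Q|/(\Lambda b)}$ mollified at scale $\Lambda b$. Then

$$\chi(x)\asymp e^{-|x-x_Q|/(\Lambda b)},\qquad|\partial^\beta\chi|\lesssim(\Lambda b)^{-|\beta|}\chi,\qquad\chi(x)\lesssim\chi(v)e^{|x-v|/(2b)}.\tag{13}$$

Write $\|w\|^2=\int\chi w^2\,dx$. By (13), convolution with $\varphi_t$ or $\omega_t$, $t\le b$, is uniformly bounded on $L^1(\chi)$ and on $L^\infty$, hence on $L^2(\chi)$. Weights of this kind are a classical tool for pointwise finite element estimates [14].

Let $w^*(x)$ be the supremum of $|w|$ over the cell containing $x$. Balance gives

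$$\frac1m\sum_i|w(x_i)|\lesssim\int w^*dx.\tag{14}$$

**Lemma 5.** *Let $u=K*\mu$. For every cell $q$ and every $x\in q$, the oscillation of $u$ on $q$ satisfies*

$$\operatorname{osc}_qu\lesssim\Lambda^{-1}(\varphi_H*|u|)(x)+H^r(\varphi_H*|\mu|)(x).\tag{15}$$

*If $|\mu|(q)\le2\Theta$ for all cells, then*

$$\big\|H^r\varphi_H*|\mu|\big\|^2\lesssim\lambda\int\chi\,d|\mu|.\tag{16}$$

*Proof.* The function $\varphi_H$ changes by a bounded factor over the diameter of a cell. So (15) follows from (9) and (10) with $t=H$. The function in (16) is bounded by $CH^r\Theta h^{-n}=C\lambda H^{-r}$, and its $L^1(\chi)$ norm is at most $CH^r\int\chi\,d|\mu|$. Multiply these two bounds. $\square$

We identify a coefficient vector $a$ with the measure $\sum_ia_i\delta_{x_i}$. Let $f_{\mathbf z,\lambda}=K*a$ and $e=f_{\mathbf z,\lambda}-f_\rho^V$. Given the inputs, the variables $\zeta_i=-y_iV'(y_if_\rho^V(x_i))$ are independent, bounded, and centered. By Definition 1,

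$$-y_iV'(y_if_{\mathbf z,\lambda}(x_i))=\zeta_i-\kappa_ie(x_i),\qquad0\le\kappa_i\lesssim1,\qquad\kappa_i\gtrsim1\ \text{ if }y_ie(x_i)<0.\tag{17}$$

Put $\nu=m^{-1}\sum_i(\zeta_i-\kappa_ie(x_i))\delta_{x_i}$ and $g=K*\nu$. The optimality conditions for (4) are

$$|g(x_i)|\le\lambda,\qquad a_ig(x_i)=\lambda|a_i|.\tag{18}$$

By Lemma 4, the derivatives of $g$ of order less than $r$ are integrable. Leibniz's rule and (13) give

$$L(\chi g)=\chi\nu+\sum_{|\beta|<r}c_\beta\,\partial^\beta g,\qquad|c_\beta|\lesssim\Lambda^{-1}b^{|\beta|-r}\chi,\tag{19}$$

because $c_\beta$ is a combination of derivatives of $\chi$ of orders $1$ to $r-|\beta|$. Define

$$Tw(x)=\sum_{|\beta|<r}\int c_\beta(v)w(v)\,\partial^\beta E_b(v-x)\,dv,\qquad\text{so that}\quad|Tw|\lesssim\Lambda^{-1}\omega_b*(\chi|w|).\tag{20}$$

**Proposition 6.** *Let $f_0=K*a^0$, with $a^0$ supported on the inputs. Put $\mu=a-a^0$, $u=K*\mu$, $d=f_0-f^V_\rho$, and*

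$$M=\int\chi\,d|\mu|,\qquad M_0=\int\chi\,d|a^0|,\qquad N^2=\frac1m\sum_i\kappa_i(\chi e^2)(x_i).$$

*Then*

$$\lambda M+N^2\le2\lambda M_0+CN\|d^*\|+S(u)+\mathcal C,\tag{21}$$

*where the sample error $S$ and the localization error $\mathcal C$ are*

$$S(w)=\frac1m\sum_i\zeta_i(\chi w+Tw)(x_i),$$

$$\mathcal C=\sum_{|\beta|<r}\int c_\beta u\,(\partial^\beta W_b*g)\,dx-\frac1m\sum_i\kappa_i(e\,Tu)(x_i).$$

*Proof.* By (18), $\int\chi g\,d\mu\ge\lambda M-2\lambda M_0$. Since $K$ is even, the same integral equals the integral of $u$ against the measure $L(\chi g)$. Insert (19), and write $\partial^\beta g=\partial^\beta E_b*\nu+\partial^\beta W_b*g$. This gives

$$\int\chi g\,d\mu=S(u)+\mathcal C-\frac1m\sum_i\kappa_i(\chi eu)(x_i).$$

Now use $u=e-d$, the Cauchy–Schwarz inequality, and (14). $\square$

## 3. Estimating the Hypothesis Error

We need to replace a smooth function by an expansion centered at the inputs, at a cost that is local. As in [15], we discretize the identity $F=K*LF$. To obtain exponential localization we use an iteration of the type found in irregular sampling theory [16].

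**Proposition 7.** *Let $\Lambda$ be large, $F\in C^r(X)$, and $\|LF\|_\infty\le h^{-r}$. There is $f_0=K*a^0$, with $a^0$ supported on the inputs, such that $|a^0|(q)\le\Theta$ for every cell and, for every block $Q$,*

$$\lambda M_0+\|(f_0-F)^*\|^2\lesssim\lambda\int\chi|LF|,\qquad\sup_Q|f_0-F|\lesssim b^{r-n}\int\chi|LF|.\tag{22}$$

*Proof.* Choose one input in each cell, and let $\Pi$ move the mass of each cell to its chosen input. Define

$$\xi_0=LF,\qquad\xi_{j+1}=W_H*(\xi_j-\Pi\xi_j).$$

The gradient bound for $W_H$ gives $|\xi_{j+1}|\lesssim\Lambda^{-1}\varphi_H*|\xi_j|$. For large $\Lambda$, the sum $\bar\xi=\sum_j|\xi_j|$ therefore satisfies

$$\|\bar\xi\|_\infty\le2h^{-r}\le\Theta h^{-n},\qquad\int\chi\bar\xi\le2\int\chi|LF|,$$

where we used (12).

Put $a^0=\sum_j\Pi\xi_j$. Then $|a^0|(q)\le\int_q\bar\xi\le\Theta$ and $M_0\lesssim\int\chi|LF|$. By (9),

$$K*\xi_j=K*\Pi\xi_j+E_H*(\xi_j-\Pi\xi_j)+K*\xi_{j+1}.$$

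Summing over $j$ gives $(F-f_0)^*\lesssim H^r\varphi_H*\bar\xi$. The first bound in (22) follows from (16). The second follows because $H^r\varphi_H(x-v)\lesssim b^{r-n}\chi(v)$ for $x\in Q$. $\square$

## 4. Estimating the Sample Error

As in [5], part of the sample error will be absorbed by the penalty. Here $S$ is linear, so it is enough to bound it on translates of $E_b$ and $W_b$.

**Proposition 8.** *Outside an event of probability at most $m^{-\theta}/2$, the following holds for all blocks and all $u=K*\mu$ with $\mu$ supported on the inputs:*

$$|S(u)|\lesssim\varepsilon_0\Big(b^r\int\chi\,d|\mu|+\|1\|\,\|u\|\Big).\tag{23}$$

*Proof.* Condition on inputs with $\lesssim mh^n$ points in every cell. Suppose $|w(x)|\lesssim e^{-|x-v|/b}$. By (13) and (20),

$$|\chi w+Tw|(x)\lesssim\chi(v)e^{-|x-v|/(2b)}.$$

Thus $|S(w)|\lesssim\chi(v)b^n$ always. For a fixed $w$, Hoeffding's inequality and (14) give

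$$|S(w)|\lesssim\chi(v)b^n\varepsilon_0,$$

with failure probability at most any prescribed power of $1/m$.

Apply this, for every block, to $b^{n-r}E_b(\cdot-v)$ with $v$ an input, and to $b^nW_b(\cdot-v)$ with $v$ in a grid of mesh $m^{-2}$. There are polynomially many cases. The deterministic bound and the gradient bound for $W_b$ extend the second family to all $v$, since $m^{-2}/b\lesssim\varepsilon_0$. Finally, (9) gives

$$S(u)=\int S(E_b(\cdot-v))\,d\mu(v)+\int S(W_b(\cdot-v))\,u(v)\,dv,$$

and (23) follows. $\square$

Next we pass from the sample to the whole space and bound the localization error.

**Lemma 9.** *In Proposition 6 put $U=\|u^*\|$. If $\Lambda$ is large and $|\mu|(q)\le2\Theta$ for all cells, then*

$$U^2\lesssim N^2+\lambda M+\|d^*\|^2.\tag{24}$$

*Proof.* Suppose $u^*>2(\operatorname{osc}_qu+d^*)$ on a cell $q$. Then $e=u+d$ has constant sign on $q$, and $|e|\ge u^*/2$ there. The cell contains $\gtrsim mh^n$ inputs with the opposite label, and $\kappa_i\gtrsim1$ for these. Hence on every cell

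$$h^n(u^*)^2\lesssim\frac1m\sum_{x_i\in q}\kappa_ie(x_i)^2+h^n(\operatorname{osc}_qu+d^*)^2.$$

Multiply by $\chi$, sum over the cells, and apply Lemma 5. We obtain

$$U^2\lesssim N^2+\Lambda^{-2}U^2+\lambda M+\|d^*\|^2,$$

and the second term on the right can be absorbed. $\square$

**Lemma 10.** *If $\Lambda$ is large, then*

$$|\mathcal C|\lesssim\Lambda^{-1}U\,\big(U+\|d^*\|+\varepsilon\|1\|\big).\tag{25}$$

*Proof.* By (18), $|g|\le\lambda+\operatorname{osc}_qg$ on each cell. Also $\varphi_H*|\nu|\lesssim\varphi_H*(1+e^*)$. So (15) gives

$$\|g\|\lesssim\lambda\|1\|+\Lambda^{-1}\|g\|+H^r(\|1\|+\|e^*\|).$$

After absorption, (12) yields $b^{-r}\|g\|\lesssim\varepsilon\|1\|+\|e^*\|$. By (10) and (19), the first term of $\mathcal C$ is at most $C\Lambda^{-1}b^{-r}U\|g\|$ in absolute value.

For any two cells $q,q'$, the integral $\int_{q'}\omega_b(x-v)\,dv$ changes by a bounded factor as $x$ ranges over $q$. Indeed, it is $\asymp(h/b)^{1/2}$ when the cells touch, and otherwise the integrand itself changes by a bounded factor. Consequently (20) gives $(Tu)^*\lesssim\Lambda^{-1}\omega_b*(\chi u^*)$. By (14), the second term of $\mathcal C$ is at most $C\Lambda^{-1}U\|e^*\|$ in absolute value.

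It remains to use $\|e^*\|\le U+\|d^*\|$. $\square$

## 5. Deriving Learning Rates

We work on the event that the sample is balanced and (23) holds. It has probability at least $1-m^{-\theta}$, and for fixed $b$ it does not depend on $\lambda$.

**Lemma 11.** *The constants $\Lambda$ and $C_1$ can be fixed so that, under (11), every minimizer of (4) satisfies*

$$U^2+\lambda M\lesssim\lambda M_0+\|d^*\|^2+\varepsilon^2b^n\tag{26}$$

*for every block and every $a^0$ supported on the inputs with $\max_q|a^0|(q)\le\Theta$.*

*Proof.* Let $\Gamma(\lambda,a)=\max_q|a|(q)/\Theta$, and suppose first that $\Gamma\le1$. Insert (23) and (25) into (21). For large $C_1$, the term $C\varepsilon_0b^rM$ is at most $\lambda M/2$. Therefore

$$\lambda M+N^2\lesssim\lambda M_0+\|d^*\|^2+\varepsilon\|1\|U+\Lambda^{-1}U^2.$$

By (24), we may add $U^2$ to the left side. Fix $\Lambda$ large enough for the preceding sections and for absorbing the last term. Now $\|1\|^2\lesssim b^n$, and Young's inequality gives (26).

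We must still prove that $\Gamma\le1$. When $\Gamma\le1$, inequality (26) with $a^0=0$ gives $\lambda|a|(q)\lesssim(1+\varepsilon^2)b^n$ for every cell. By (11),

$$\Gamma\lesssim(1+\varepsilon^{-2})(h/b)^{2r-n}\lesssim(h/b)^{2(r-n)}.$$

Fix $C_1$ so large that this forces $\Gamma\le1/2$. Thus $\Gamma$ never lies in $(1/2,1]$ at a minimizer, for any $\lambda$ in the interval $[C_1\varepsilon_0b^r,\infty)$.

For each $\lambda$ the minimizers form a nonempty convex set. So either all of them have $\Gamma\le1/2$, or all have $\Gamma>1$. Both alternatives define closed subsets of the interval. Indeed, minimizers satisfy $\sum|a_i|\le V(0)/\lambda$, limits of minimizers are minimizers, and the value $\Gamma=1$ is excluded. The first alternative holds for large $\lambda$. By connectedness it holds throughout. $\square$

Define the *local approximation error* of $F$ by

$$D_Q(F)=b^{-n}\int\chi_Q\Big\{\big((F-f_\rho^V)^*\big)^2+\lambda|LF|\Big\}\,dx.\tag{27}$$

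**Theorem 12.** *Let $V$ be a smooth classifying loss, let $K$ be given by (3), let $\rho$ be $B$-regular, and assume (11). With confidence $1-m^{-\theta}$,*

$$b^{-n}\int_Q(f_{\mathbf z,\lambda}-f_\rho^V)^2dx\lesssim\varepsilon^2+D_Q(F),\qquad\sup_Q|f_{\mathbf z,\lambda}-F|\lesssim\varepsilon+\frac{D_Q(F)}\varepsilon\tag{28}$$

*for every minimizer of (4), every block $Q$, and every $F\in C^r(X)$ with $\|LF\|_\infty\le h^{-r}$.*

*Proof.* Take $f_0$ from Proposition 7. Then (22) and (26) give

$$U^2+\lambda M+\|d^*\|^2\lesssim b^n(\varepsilon^2+D_Q(F)).$$

The first bound follows because $e=u+d$. By (9) with $t=b$,

$$\sup_Q|u|\lesssim b^{r-n}M+b^{-n/2}U\lesssim\varepsilon+D_Q(F)/\varepsilon.$$

Adding the second bound in (22) completes the proof. $\square$

We recall the wavelet description of Besov spaces [17, Chapter 1]. Take sufficiently smooth periodized Daubechies wavelets $\psi_I$, $I\in\mathcal I_t$, at the scales $t=1,1/2,\dots$, normalized in the maximum norm. Their supports have diameter $\lesssim t$ and bounded overlap at each scale, and $|L\psi_I|\lesssim t^{-r}$. For $f=c_0+\sum c_I\psi_I$ and $n/p<s<r$,

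$$\|f\|_{B^s_{p,\infty}}\asymp|c_0|+\sup_t\,t^{n/p-s}\,\big\|(c_I)_{I\in\mathcal I_t}\big\|_{l^p}.\tag{29}$$

**Theorem 13.** *Let $V$ be a smooth classifying loss, let $K$ be given by (3), and assume (6). There is a constant $C_2$ such that the following holds for all large $m$ and all $\rho\in\mathcal P$. If*

$$\lambda_m\le\lambda\le2\lambda_m,\qquad\lambda_m=C_2\Big(\frac{\log m}m\Big)^{\frac{s+r+r\alpha/p}{2s+n+n\alpha/p}},\tag{30}$$

*then, with confidence $1-m^{-\theta}$, every minimizer of (4) satisfies*

$$\operatorname{Exc}(f_{\mathbf z,\lambda})\lesssim(\log m/m)^\gamma.\tag{31}$$

*If $p=\infty$, it also satisfies $\|f_{\mathbf z,\lambda}-f_\rho^V\|_\infty\lesssim(\log m/m)^{s/(2s+n)}$.*

*Proof.* Choose a dyadic $b\asymp(\log m/m)^{(1+\alpha/p)/(2s+n+n\alpha/p)}$. For large $C_2$ and $m$, condition (11) holds, and

$$b^s\asymp\varepsilon^{1+\alpha/p},\qquad\varepsilon^{1+\alpha}\asymp(\log m/m)^\gamma,\qquad\lambda h^{-r}\to\infty.$$

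Expand $f_\rho^V$ in wavelets. Let $F$ keep the constant term, all terms with $t\ge b$, and those terms with $t<b$ for which $|c_I|>\lambda t^{-r}$. Since $|c_I|\lesssim1$, every kept term has $t^r\gtrsim\lambda$. In particular such terms have $t>h$, and $\|LF\|_\infty\le C/\lambda\le h^{-r}$.

Put $\bar p=\min\{p,1\}$ and $\vartheta=(r(1-\bar p)-n/2)_+$. Condition (6) implies $p>1/2$. It also lets us choose $\delta>0$ with $s<r-\delta$ and $s-\delta>(n+\vartheta)/p$. Call $I\in\mathcal I_t$ *large* if $|c_I|>\tau_t$, where

$$\tau_t=\varepsilon(t/b)^{r-\delta}\quad(t\ge b),\qquad\tau_t=\varepsilon(t/b)^\delta\quad(t<b).$$

The remaining terms, including the constant, contribute $O(\varepsilon b^{-r})$ to $|LF|$ and $O(\varepsilon)$ to $|F-f_\rho^V|$.

If $p=\infty$ and $C_2$ is large, there are no large indices. Then $D_Q(F)\lesssim\varepsilon^2$ for all $Q$, and (28) gives $\|e\|_\infty\lesssim\varepsilon$. Together with (1) and (5), this proves both claims.

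Now let $p<\infty$. By subadditivity, $D_Q(F)^{1/2}\lesssim\varepsilon+Y_Q$, where $Y_Q=\sum_{I\text{ large}}Y_{Q,I}$ and

$$Y_{Q,I}^2=\begin{cases}b^{-n}\lambda|c_I|\int\chi_Q|L\psi_I|&\text{if }I\text{ is kept},\\[2pt] b^{-n}c_I^2\int\chi_Q(\psi_I^*)^2&\text{otherwise}.\end{cases}$$

For a set $\Omega$ of diameter $\lesssim t$, (13) shows that $\sum_Q(b^{-n}\int_\Omega\chi_Q)^{1/2}$ is $\lesssim(t/b)^n$ if $t\ge b$, and $\lesssim(t/b)^{n/2}$ if $t\le b$. For a large index with $t\ge b$, we obtain

$$\sum_Qb^nY_{Q,I}\lesssim t^n(\lambda t^{-r}|c_I|)^{1/2}\le\varepsilon t^n(|c_I|/\tau_t)^{1/2}\le\varepsilon t^n(|c_I|/\tau_t)^p.$$

For $t<b$ put $\bar t=\max\{t,h\}$. Kept terms have $\bar t=t$ and $|c_I|>\lambda\bar t^{-r}$, while the other terms have $|c_I|\le\lambda\bar t^{-r}$. Since $1/2\le\bar p\le1$, a large index of either kind satisfies

$$\sum_Qb^nY_{Q,I}\lesssim b^n|c_I|^{\bar p}(\lambda\bar t^{-r})^{1-\bar p}(\bar t/b)^{n/2}\le\varepsilon b^n(|c_I|/\tau_t)^p(b/t)^\vartheta.$$

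By (29), $\sum_{I\in\mathcal I_t}|c_I|^p\lesssim t^{sp-n}$. The sums over $t$ are therefore geometric, by the choice of $\delta$, and

$$\sum_Qb^nY_Q+\varepsilon b^n\,\#\{\text{large }I\text{ with }t<b\}\lesssim\varepsilon(b^s/\varepsilon)^p\lesssim\varepsilon^{1+\alpha}.\tag{32}$$

Call $Q$ *bad* if $Y_Q>\varepsilon$, or if $Q$ meets the support of a large $\psi_I$ with $t<b$. By (32), the bad blocks have total volume $\lesssim\varepsilon^\alpha$. Wherever $\operatorname{sgn}f_{\mathbf z,\lambda}\ne f_c$, we have $|f_\rho|\lesssim|f_\rho^V|\le|e|$. By the first bound in (28), the bad blocks contribute at most

$$C\sum_{Q\text{ bad}}b^n(\varepsilon+Y_Q)\lesssim\varepsilon^{1+\alpha}$$

to (1). On every other block, the second bound in (28) gives $|e|\lesssim\varepsilon$. These blocks contribute at most $C\varepsilon\,\rho_X(|f_\rho|\le C\varepsilon)\lesssim\varepsilon^{1+\alpha}$. $\square$

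Taking $\theta\ge\gamma$ gives (31) in expectation. The parameter $\lambda$ can also be chosen without knowing the class.

**Corollary 14.** *In Theorem 13, suppose $\alpha(s-n/p)\le n$. Select $\lambda$ from $\{2^{-j}:0\le j\le r\log_2m\}$ by minimizing the number of mistakes on an independent sample of size $m$. Then (31) holds with confidence $1-2m^{-\theta}$.*

*Proof.* The grid contains a value satisfying (30). By (5), for every $f$ and $\tau>0$,

$$\rho_X(\operatorname{sgn}f\ne f_c)\le B\tau^\alpha+\operatorname{Exc}(f)/\tau.$$

So the difference of the zero-one losses of $f$ and $f_c$ has variance $\lesssim\operatorname{Exc}(f)^{\alpha/(1+\alpha)}$. By the Bernstein and Young inequalities, its validation mean differs from $\operatorname{Exc}(f)$ by at most

$$\tfrac12\operatorname{Exc}(f)+C(\log m/m)^{(1+\alpha)/(2+\alpha)}$$

for all candidates, with confidence $1-m^{-\theta}$. Our assumption is equivalent to $\gamma\le(1+\alpha)/(2+\alpha)$, and the claim follows. $\square$

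**Remark 15.** A global mean square rate $m^{-2s/(2s+n)}$, combined with the comparison inequality of [7], would give the exponent $2s(1+\alpha)/((2s+n)(2+\alpha))$. This is smaller than $\gamma$ for every $\alpha>0$.

## 6. Lower Bounds

In this section $V$ is $V_{\rm ls}$ or $V_2$, so that $f_\rho^V=f_\rho$. We take $B$ large in terms of $n,s,p,\alpha$, and put $\sigma=s-n/p$. We assume $\alpha\le1$ and $\alpha\sigma\le n$. All our examples have uniform $\rho_X$ and $|f_\rho|\le1/2$.

Let $\mathbb B(z,t)$ denote a ball. Fix a smooth $\Psi$ with values in $[0,1]$, equal to $1$ on $\mathbb B(0,1)$, supported in $\mathbb B(0,2)$, and having $1/2$ as a regular value. Write $\Psi_{z,t}(x)=\Psi((x-z)/t)$ for dyadic $t\le1/8$. Within $\mathbb B(z,2t)$, the set $\{|1-2\Psi_{z,t}|\le\tau\}$ has volume $\lesssim t^n\min\{1,\tau\}$.

If the supports at each scale are disjoint, the atomic estimate [17, Chapter 1] states that

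$$\Big\|\sum_{t,z}c_{z,t}\Psi_{z,t}\Big\|_{B^s_{p,\infty}}\lesssim\sup_t\,t^{-\sigma}\|(c_{z,t})_z\|_{l^p}.\tag{33}$$

No vanishing moments are required, because $s>n/p$.

For a small $\varepsilon>0$, choose a dyadic $R_0\le1/8$ with $R_0^n\asymp\varepsilon^\alpha$, and set

$$f_*=\varepsilon+c\sum_{t\text{ dyadic},\ R_0\le t\le1/8}t^\sigma(1-\Psi_{0,t}).\tag{34}$$

Here $c>0$ is a constant small enough that $f_*\le1/4$. By (33), $f_*$ has bounded Besov norm. It is at least $\varepsilon$, equals $\varepsilon$ on $\mathbb B(0,R_0)$, and is $\gtrsim|x|^\sigma$ for $|x|\ge2R_0$. Since $\alpha\sigma\le n$, the set $\{f_*\le\tau\}$ has volume $\lesssim\tau^\alpha$.

**Theorem 16.** *If $\alpha\le1$ and $\alpha\sigma\le n$, every learning algorithm $\hat f$ satisfies $\sup_{\rho\in\mathcal P}\mathbb E\operatorname{Exc}(\hat f)\gtrsim m^{-\gamma}$ for large $m$.*

*Proof.* Take $\varepsilon=m^{-\gamma/(1+\alpha)}$ and a dyadic $b$ with $b^s\asymp\varepsilon^{1+\alpha/p}$. Since $\alpha\sigma\le n$, we can require $b\le R_0/4$. Place $J\asymp(R_0/b)^n$ disjoint balls $\mathbb B(z_j,2b)$ in $\mathbb B(0,R_0)$, and consider

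$$f_\rho=f_*-2\varepsilon\sum_j\eta_j\Psi_{z_j,b},\qquad\eta\in\{0,1\}^J.$$

The perturbation has Besov norm $\lesssim\varepsilon b^{-\sigma}J^{1/p}\lesssim1$. It adds at most $C\varepsilon^\alpha\min\{1,\tau/\varepsilon\}\lesssim\tau^\alpha$ to the volume of $\{|f_\rho|\le\tau\}$. So these distributions belong to $\mathcal P$.

Changing $\eta_j$ changes $f_\rho$ from $\varepsilon$ to $-\varepsilon$ on $\mathbb B(z_j,b)$. The two laws of the sample have Kullback–Leibler divergence $\lesssim mb^n\varepsilon^2\lesssim1$. Assouad's lemma [18, Chapter 2] gives the lower bound $cJb^n\varepsilon\asymp m^{-\gamma}$. $\square$

A *linear rule* has the form $\hat f(x)=w_0(x)+\sum_iw_i(x)y_i$, where the weights are arbitrary measurable functions of $x$ and of the inputs. With the loss $V_{\rm ls}$, scheme (2) is a linear rule for every kernel and every $\lambda$, with or without an offset.

**Theorem 17.** *Let $p<1$, $\alpha\le1$, $\alpha\sigma<n$, and $\mathcal N=m^{o(1)}$. For large $m$, any $\mathcal N$ linear rules satisfy*

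$$\sup_{\rho\in\mathcal P}\ \mathbb E\min_{1\le k\le\mathcal N}\operatorname{Exc}(\hat f_k)\gtrsim\mathcal N^{-C}m^{-\gamma_{\rm lin}},\tag{35}$$

*where $C$ depends only on $n,s,p,\alpha$.*

*Proof.* We show that a linear rule overlooks either a wide shallow dip in $f_\rho$ or a narrow deep one. Let $J$ be a sufficiently large constant integer multiple of $\mathcal N$, and put $\delta=J^{-3}$. Choose a dyadic $t$ and define

$$t\asymp m^{-\frac{1+\alpha}{2s'+n+n\alpha}},\qquad\varepsilon=\delta^4(mt^n)^{-1/2},\qquad A=J^{-2/p}t^\sigma.\tag{36}$$

Use this $\varepsilon$ in (34). Place $J^2$ disjoint balls $\mathbb B(o_{jl},2R)$, $1\le j,l\le J$, in $\mathbb B(0,R_0)$, with a dyadic $R\asymp R_0/J^2$. Because $\alpha\sigma<n$ and $J=m^{o(1)}$, the quantities

$$t/R,\qquad\varepsilon/A,\qquad A,\qquad t^n/A^\alpha,\qquad1/(mt^n)$$

are all at most $m^{-c}$ for some $c>0$. In particular they are smaller than any fixed power of $\delta$.

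*Step 1: a random distribution.* Independently for each $(j,l)$, draw $z_{jl}$ uniformly from $\mathbb B(o_{jl},R/2)$, a *test point* $v_{jl}$ uniformly from $\mathbb B(z_{jl},t)$, and a height $A_{jl}$ uniformly from $[A,2A]$. Independently for each row $j$, draw a uniform index $l_j$, and toss a fair coin to declare the row *low* or *high*.

Put $f_\rho=f_*+\sum_j(P_j-Z_j)$, where the plateau $P_j$ and the dip $Z_j$ are

$$\begin{aligned}&\text{low row:}&&P_j=0,&&Z_j=2\varepsilon\Psi_{o_{jl_j},R},\\&\text{high row:}&&P_j=\textstyle\sum_lA_{jl}\Psi_{o_{jl},R},&&Z_j=2(\varepsilon+A_{jl_j})\Psi_{z_{jl_j},t}.\end{aligned}$$

The Besov norm is bounded by (33). Outside the dips, $f_\rho\ge f_*$. Within them, $\{|f_\rho|\le\tau\}$ has volume

$$\lesssim JR^n\min\{1,\tau/\varepsilon\}+Jt^n\min\{1,\tau/A\}\lesssim\tau^\alpha.$$

Thus $\rho\in\mathcal P$. Moreover, $f_\rho(v_{jl})<0$ exactly when $l=l_j$.

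Generate the labels from independent uniform variables $\upsilon_i\in[0,1]$, with $y_i=1$ exactly when $\upsilon_i\le(1+f_\rho(x_i))/2$.

*Step 2: reduction to the test points.* Condition on $f_\rho$ and the sample. In a high row, $v_{jl_j}$ has density $\lesssim t^{-n}$ on a set where $|f_\rho|\ge A$. Every other test point has density $\lesssim R^{-n}$ on a set where $|f_\rho|\ge\varepsilon$. These sets are disjoint. Hence the best of the $\mathcal N$ classifiers disagrees with $f_c$ at some test point with probability

$$\lesssim\frac{\mathbb E\min_k\operatorname{Exc}(\hat f_k)}{\min\{\varepsilon R^n,At^n\}}.$$

By (36), the denominator is $\gtrsim J^{-C}m^{-\gamma_{\rm lin}}$. So it suffices to show that this probability is at least $1/2$.

With probability at least $3/4$, every ball $\mathbb B(z_{jl},2t)$ contains $\lesssim mt^n$ inputs. Condition on inputs, points $z_{jl}$, and test points with this property. We will show that any one linear rule agrees with $f_c$ at all test points with probability $\lesssim1/J$. This is at most $1/(4\mathcal N)$, and a union bound then finishes the proof.

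*Step 3: one rule.* At a test point $v$, call the indices $i\ge1$ of the $\delta^{-2}$ largest weights $|w_i(v)|$ the *head*, and the others the *tail*. Let $\Sigma^2=\sum_{\rm tail}w_i(v)^2$. A test point $v$ in row $j$ is *sensitive* if

$$\Big|\sum_{\rm tail}w_i(v)\Psi_{o_{jl'},R}(x_i)\Big|>\frac{\delta^2\Sigma}\varepsilon\quad\text{for some }l'.\tag{37}$$

Let $\mathcal U_j$ index the sensitive or the insensitive test points of row $j$, whichever are more numerous. Call the row *matched* if $l_j\in\mathcal U_j$ and the row is high in the first case, low in the second. Rows are matched independently, each with probability at least $1/4$.

Condition on the coin tosses and on the set of matched rows. Let $j$ be the first matched row, if there is one. Then $l_j$ is uniform on $\mathcal U_j$.

Let $y_i^0$ be the labels generated from $f_\rho+Z_j$ with the same $\upsilon_i$, and let $\hat f^0$ be the output of the rule on these labels. This output is independent of $l_j$. Therefore, with probability at most $2/J$, the index $l_j$ is the unique $l\in\mathcal U_j$ with $\hat f^0(v_{jl})<0$. We claim that

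$$\operatorname{Prob}\{\operatorname{sgn}\hat f(v)\ne\operatorname{sgn}\hat f^0(v)\}\lesssim\delta\qquad\text{for }v=v_{jl},\ l\in\mathcal U_j.\tag{38}$$

Given (38), the rule is right at all test points with probability at most $(3/4)^J+2/J+CJ\delta\lesssim1/J$, as required.

*Step 4: proof of (38).* Both $f_\rho$ and $f_\rho+Z_j$ differ from $f_*$ by $O(A)$. So all three functions generate the same head labels, except with probability $O(\delta^{-2}A)\le\delta$. This settles the case $\Sigma=0$. Otherwise put

$$\Xi=\sum_{\rm tail}w_i(v)(y_i-y_i^0).$$

It is enough to find $\eta>0$ such that the events $|\Xi|>\eta$ and $|\hat f^0(v)|\le\eta$ both have probability $\lesssim\delta$.

Suppose the row is low, and take $\eta=\delta\Sigma$. Condition on everything except the $\upsilon_i$. As $v$ is insensitive, $|\mathbb E\Xi|\le2\delta^2\Sigma$. The variance of $\Xi$ is $\lesssim\varepsilon\Sigma^2\le\delta^4\Sigma^2$. Thus $\mathbb E|\Xi|\lesssim\delta\eta$, and Markov's inequality applies.

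Each label takes both values with probability at least $1/4$. The Kolmogorov–Rogozin inequality [19, Chapter 2] therefore gives

$$\operatorname{Prob}\{|\hat f^0(v)|\le\eta\}\lesssim\eta\Big(\sum_{i\ge1}\min\{w_i(v)^2,\eta^2\}\Big)^{-1/2}\le\delta.$$

For the last step, either all head weights have modulus at least $\eta$, or all tail weights have modulus at most $\eta$. In both cases the sum is at least $\Sigma^2$.

Suppose the row is high, and take $\eta=\delta^3A\Sigma/\varepsilon$. The dip covers $\lesssim mt^n$ inputs, so

$$\mathbb E|\Xi|\lesssim A(mt^n)^{1/2}\Sigma=\delta\eta.$$

In $\hat f^0(v)$, replace the head labels by those generated from $f_*$. This changes its value with probability at most $\delta$. Next replace the tail labels by their conditional means. By Chebyshev's inequality, this changes the value by more than $\eta$ with probability at most $\Sigma^2/\eta^2\le\delta$.

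By (37), the resulting expression is an affine function of some height $A_{jl'}$, with slope exceeding $\delta^2\Sigma/\varepsilon$ in modulus and with intercept independent of that height. The height is uniform on $[A,2A]$. So the expression lies in $[-2\eta,2\eta]$ with probability at most $4\delta$. This proves (38). $\square$

**Remark 18.** The strict inequality in (8) follows from the identity

$$s(1+\alpha)-s'(1+\alpha/p)=(1/p-1)(n-\alpha\sigma).$$

For example, take $n=2$, $r=4$, $s=3$, $p=3/4$, and $\alpha=1$. With the least square loss and validation over $O(\log m)$ parameter values, scheme (4) attains the minimax exponent $9/16$. Scheme (2), with the same loss and the same number of candidates, cannot exceed $7/13$ with any kernels.

**Remark 19.** Theorems 13 and 16 differ by a logarithmic factor. Theorem 17 makes no claim about (2) with nonquadratic losses. Our upper bounds do not cover the hinge loss or domains with boundary, and we do not know whether the last condition in (6) can be relaxed.
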